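# Back-propagation with a fixed number of hidden units learns the Bayes a posteriori probability

Claude

*Autonomous unpublished manuscript*

## Abstract

For two *n*-dimensional Gaussian classes, Funahashi (1998) proved that the output of a three-layer network with 2*n* hidden units tends to the a posteriori probability, provided that learning drives the mean-squared error to its infimum. In this paper we prove that Back-Propagation does so, although the infimum is not attained and the weights diverge. First, we show that learning cannot stall at a sufficiently small positive error, either at finite weights or at infinity. Second, we give explicit initial weights, drawn without knowledge of the means and covariances apart from a choice of scale, from which 2*n* hidden units (*n* ≥ 2) converge to the a posteriori probability. Third, we show that convergence from an open set of initial weights is possible exactly when the number of hidden units exceeds the rank of the difference of the covariance matrices. The results cover batch learning and on-line learning from random samples.

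*Keywords:* Three-layer neural network; Back-propagation algorithm; A posteriori probability; Gaussian probability density; O-minimal structure

## 1. Introduction

The output of a network trained by the Back-Propagation (B-P) algorithm is commonly read as an a posteriori probability. The reason is that the mean-squared error equals the squared distance to that probability plus a constant (Ruck et al., 1990). For two Gaussian classes in $R^n$, Funahashi (1998) showed that the infimum of this distance is zero with $2n$ hidden units. His main theorem concludes that the output tends to the a posteriori probability *if* the error tends to its infimum. Ito and Srinivasan (2003, 2005) lowered the count to $n$ for networks with direct input–output connections, and treated several categories. These approximation theorems leave open whether B-P approaches the infimum.

Later consistency theorems for gradient descent, such as that of Ji et al. (2021), let the number of hidden units grow with the required accuracy. For a fixed network, the closest result known to us is that of Kranz et al. (2025). Using a theorem of D'Acunto (2000), they show that a gradient flow started near enough to the optimal error converges to that error. They require a finite training set, or else assume that the expected error is definable in an o-minimal structure. We know no proof of this assumption for sigmoid networks with Gaussian inputs. Their theorem also does not cover discrete or stochastic updates, or starting points with a large error.

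We consider the following questions.

1. Can the assumption of ideal learning be replaced by a proof, with the number of hidden units kept at $2n$?
2. What is the least number of hidden units for which learning can succeed?

Theorem 4 gives our answers. Its main ingredient is a gradient inequality for integrals of definable functions (Proposition 1), which does not require the integral itself to be definable. A second estimate (Proposition 2) carries the network from a constant initial output into the range where this inequality applies.

## 2. Back-propagation learning and a posteriori probabilities

Let the classes $\omega_1,\omega_2$ have a priori probabilities $p_1,p_2>0$ and Gaussian densities $p(x|\omega_i)$ with positive definite covariance matrices $\Sigma_i$. Write $p(x)$ for the mixture density, and put $\sigma(t)=1/(1+e^{-t})$. Then $p(\omega_1|x)=\sigma(g(x))$, where

$$g(x)=\log\frac{p_1\,p(x|\omega_1)}{p_2\,p(x|\omega_2)}=x\cdot Qx+(\text{an affine function}).$$

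Here $Q=\frac12\Sigma_2^{-1}(\Sigma_1-\Sigma_2)\Sigma_1^{-1}$ is symmetric, and its rank is

$$r=\operatorname{rank}(\Sigma_1-\Sigma_2)\le n .$$

A three-layer network with $m\ge1$ hidden units computes

$$F(x,w)=\sigma(h(x,w)),\qquad h(x,w)=\tau+\sum_{i=1}^m c_i\,\sigma(u_i\cdot x+\theta_i),$$

where $w\in R^N$ lists $\tau$ and all $c_i,u_i,\theta_i$. The teacher signal $y$ is 1 for $\omega_1$ and 0 for $\omega_2$. By Ruck et al. (1990), the mean-squared error $E(w)=\mathbb E\,(F(x,w)-y)^2$ differs by a constant from

$$e^2(w)=\int_{R^n}[F(x,w)-p(\omega_1|x)]^2p(x)\,dx .$$

Put $R(w)=(1+|w|^2)^{1/2}$. Gradients are taken in $w$ unless indicated, and $C,c$ denote positive constants that may change from line to line. Since $\sigma$ and its derivatives are bounded,

$$|\nabla h|\le CR(w)(1+|x|),\quad |\nabla^2h|\le CR(w)(1+|x|)^2,\quad |\nabla E|\le CR(w),\quad |\nabla^2E|\le CR(w)^2. \tag{1}$$

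We study two forms of B-P. Both train all the weights, with no penalty term or projection. *Batch learning* is the flow

$$dw/dt=-\nabla E(w),\qquad w(0)=w_0 .$$

Because $\int_0^t|dw/ds|^2ds\le E(w_0)\le1$, the solution exists for all $t\geq 0$ and satisfies

$$|w(t)|\le|w_0|+\sqrt t. \tag{2}$$

*On-line learning* uses one new independent sample $(x_k,y_k)$ at each step:

$$w_{k+1}=w_k-\frac{a_k}{R(w_k)^2}\,G_k,\qquad G_k=\nabla (F(x_k,w)-y_k)^2\big|_{w=w_k}.$$

The gains $a_k\in(0,1]$ are deterministic and satisfy $\sum a_k=\infty$ and $S=\sum a_k^2<\infty$. The scalar factor $R(w_k)^{-2}$ in the learning rate matches the bound on $\nabla^2E$ in (1).

We call an initial weight vector $w_0$ *successful* if both of the following hold.

1. In batch learning from $w_0$, $e^2(w(t))\to0$.
2. For every $\eta>0$ there is $S_0>0$ such that, in on-line learning from $w_0$ with $S\le S_0$, we have $e^2(w_k)\to0$ with probability at least $1-\eta$.

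## 3. Definable sets and functions

A subset of a Euclidean space is *definable* if it is described by a finite formula built from real constants, $+$, $\times$, $\exp$, $=$, $<$, logical connectives, and quantifiers over real variables. A map is definable if its graph is. A family is definable if it is so jointly with its parameters. Suprema, infima, distances and derivatives of definable objects are again definable.

Wilkie (1996) proved that this structure is o-minimal, which means that every definable subset of the line is a finite union of points and intervals. We use the following consequences (van den Dries, 1998, Chapters 3, 4, 6 and 7).

**(D1)** For a definable family of real functions of one variable, there is an integer $\nu$ such that the domain of each member $f$ splits into at most $\nu$ points and open intervals, with $f$ monotone and $C^1$ on each interval. In particular, $\int|f'|\le2\nu\sup|f|$. Also, the length of a definable subset of $(0,1)$ depends definably on its parameters.

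**(D2)** From a definable family of nonempty sets, one can choose an element of each set as a definable function of the parameters.

**(D3)** Definable sets are Borel sets whose boundaries have measure zero. A definable function on an open set is $C^1$ near almost every point.

Integrals of definable functions need not be definable. The integration theorem of Comte et al. (2000) concerns globally subanalytic functions, and the integrand of $e^2$ is not of that kind. We shall use definability of the integrand only.

## 4. Convergence theory of back-propagation for two Gaussian categories

### 4.1. Relationship between the number of hidden units and the limit of learning

We begin with the number of hidden units. The sufficiency part of the next theorem is essentially the construction of Ito and Srinivasan (2005), with one hidden unit replacing their direct connections.

**Theorem 1.** *We have $\inf_w e^2(w)=0$ if and only if $m\ge r+1$.*

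**Proof.** Write $x\cdot Qx=\sum_{i=1}^r\lambda_i(v_i\cdot x)^2$. Since $\sigma''(1)\neq0$, Taylor's formula gives an affine function $l_\epsilon$ with

$$\Big|g(x)-l_\epsilon(x)-\sum_{i=1}^r\frac{2\lambda_i}{\sigma''(1)\epsilon^2}\,\sigma(\epsilon v_i\cdot x+1)\Big|\le C\epsilon|x|^3 .$$

For fixed $\epsilon$, the function $(4\sigma(\eta l_\epsilon)-2)/\eta$ tends to $l_\epsilon$ in $L^2(p)$ as $\eta\to0$. As $\sigma$ is Lipschitz, $r+1$ units suffice.

Now let $m\le r$, and suppose that $e^2(w_k)\to0$. The range of $Q$ contains a unit vector $v_k$ orthogonal to the input weights of the first $m-1$ units of $w_k$. Only the last unit varies in this direction. So, after a choice of sign for $v_k$, we have $\partial_{v_k}F(x,w_k)\ge0$ for all $x$. Pass to a subsequence with $v_k\to v$. For every smooth $\varphi\ge0$ with compact support,

$$\int\varphi\,\partial_v[\sigma(g)]\,dx=-\lim_k\int F(x,w_k)\,\partial_{v_k}\varphi\,dx\ge0 .$$

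Hence $\partial_vg=2Qv\cdot x+\text{const}$ is nonnegative everywhere, and so $Qv=0$. This is impossible for a unit vector in the range of $Q$. *q.e.d.*

If the two class densities differ, then $g$ is unbounded, while $h(\cdot,w)$ is bounded. Thus $e^2$ never vanishes, and $e^2\to0$ forces $|w|\to\infty$. We therefore need a gradient inequality that holds on unbounded sets.

**Proposition 1.** *Let $f:(0,1)^n\times R^N\to[0,1]$ be definable, and suppose that $I(w)=\int f(\xi,w)\,d\xi$ is differentiable. Then there is $\delta>0$ such that, for every $\delta'\in(0,\delta)$, the function $R(w)|\nabla I(w)|$ is bounded below by a positive constant on $\{w:\delta'\le I(w)\le\delta\}$.*

Substitute $\xi_i=\sigma(x_i)$ in the integral for $e^2$. The new integrand is definable. It is bounded, because $p(x)\prod_i(2+2\cosh x_i)$ is bounded. Dividing by a constant and applying Proposition 1, we obtain the following.

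**Theorem 2.** *For every pair of Gaussian classes and every $m$, there is $\delta>0$ such that $R(w)|\nabla E(w)|$ is bounded below by a positive constant on each set $\{w:\delta'\le e^2(w)\le\delta\}$ with $\delta'>0$.*

In the rest of this subsection, $\delta$ is this number. For on-line learning we use a standard martingale estimate (cf. Robbins and Siegmund, 1971).

**Lemma 1.** *Let $V(w)$ be either $E(w)$ or $|w-w^*|^2$, with $w^*$ fixed. Define $N_k$ by*

$$V(w_{k+1})=V(w_k)-a_kR(w_k)^{-2}\,\nabla V(w_k)\cdot\nabla E(w_k)+N_k. \tag{3}$$

*Then $\sum N_k$ converges almost surely, and $N_V=\sup_{k\le l}|N_k+\dots+N_l|$ satisfies $\mathbb E N_V\le C(\sqrt S+S)$, with $C$ independent of the gains.*

**Proof.** In both cases $|\nabla V|\le CR$ and $|\nabla^2V|\le CR^2$. By (1),

$$|w_{k+1}-w_k|\le Ca_k(1+|x_k|)/R(w_k).$$

The term $N_k$ is the sum of the martingale difference $-a_kR(w_k)^{-2}\nabla V(w_k)\cdot(G_k-\nabla E(w_k))$ and a Taylor remainder. The first is bounded in absolute value by $Ca_k(1+|x_k|)$, and the second by $Ca_k^2(1+|x_k|)^4$. Apply Doob's $L^2$ inequality and the martingale convergence theorem to the first part, and sum the expected bounds for the second. *q.e.d.*

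**Theorem 3.** *From every initial weight vector, the error $e^2$ in batch learning has a limit, which is either zero or at least $\delta$. The same holds almost surely in on-line learning.*

**Proof.** In batch learning $e^2$ is nonincreasing. If its limit were in $(0,\delta)$, Theorem 2 and (2) would give $-dE/dt=|\nabla E|^2\ge c/(1+t)$ for large $t$. This contradicts $E\ge0$.

For on-line learning, sum (3) with $V=E$. Since $E\ge0$ and $\sum N_k$ converges, almost surely $E(w_k)$ converges and

$$\sum_k a_k\,|\nabla E(w_k)|^2/R(w_k)^2<\infty. \tag{4}$$

Put $t_k=\sum_{j<k}a_j$. Summing (3) with $V=|w|^2$, and using the Cauchy–Schwarz inequality and (4), we get

$$R(w_k)^2\le R(w_0)^2+N_V+2\sum_{j<k}a_j\frac{|\nabla E(w_j)|}{R(w_j)}\le C(1+t_k)^{1/2},$$

where $C$ is random but finite. If the limit of $e^2(w_k)$ were in $(0,\delta)$, then by Theorem 2 the terms of (4) would eventually be at least a positive multiple of $a_k/R(w_k)^4$, and hence of $a_k/(1+t_k)$. But

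$$\frac{a_k}{1+t_k}\ge\log\frac{1+t_{k+1}}{1+t_k},$$

and $t_k\to\infty$. So the series (4) would diverge. *q.e.d.*

We next describe initial weights from which the error falls below $\delta$. Pairing the hidden units and scaling up their output weights is a device of lazy training (Chizat et al., 2019). Monitoring the distance to a reference network is also familiar (e.g., Ji et al., 2021). We use these ideas only for a finite first stage of learning.

Let $m\ge\max(2n,4)$ and $M=\lfloor m/2\rfloor$. Choose $(v_j,\vartheta_j)\in R^n\times R$, for $j=1,\dots,M$, subject to the following condition.

**(G)** If $n\ge2$, then $v_1,\dots,v_n$ are linearly independent, $\vartheta_1,\dots,\vartheta_n$ are nonzero, and $|\vartheta_1|\ne|\vartheta_2|$. If $n=1$, then $v_1\tanh(\vartheta_1/2)\ne v_2\tanh(\vartheta_2/2)$.

This holds with probability one for a choice made from any joint density. Put $p_{\min}=\min(p_1,p_2)$, and choose $\tau_0$ with

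$$|\sigma(\tau_0)-p_1|<p_{\min}. \tag{5}$$

One may always take $\tau_0=\log(p_1/p_2)$, and one may take $\tau_0=0$ if $1/4<p_1<3/4$. Define the *paired weight vector* $w^{\epsilon,\alpha}$ by

$$\tau=\tau_0,\qquad u_j=u_{M+j}=\epsilon v_j,\qquad\theta_j=\theta_{M+j}=\vartheta_j,\qquad c_j=-c_{M+j}=\alpha\qquad(j\le M).$$

If $m$ is odd, the remaining unit has zero weights. The output of this network is the constant $\sigma(\tau_0)$, so by (5) its error is

$$E_0=p_1p_2+(\sigma(\tau_0)-p_1)^2<p_1p_2+p_{\min}^2=p_{\min}.$$

Fix $E_1$ with $E_0<E_1<p_{\min}$.

**Proposition 2.** *For every $\delta_0>0$ there is $\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and $\alpha\ge\epsilon^{-5}$, then $w^{\epsilon,\alpha}$ lies in the interior of a closed ball $B$, with center $w^*$, such that*

$$\nabla E(w)\cdot(w-w^*)>0\quad\text{whenever } w\in B,\ \ e^2(w)\ge\delta_0,\ \ E(w)\le E_1. \tag{6}$$

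We can now state and prove the main result.

**Theorem 4. (Main Theorem)** *Let two $n$-dimensional Gaussian classes be given, with $r=\operatorname{rank}(\Sigma_1-\Sigma_2)$, and let the network have $m$ hidden units.*

1. *If $m\le r$, then $e^2$ is bounded below by a positive constant. No learning rule converges to $p(\omega_1|x)$.*
2. *If $m\ge r+1$, there is $\delta>0$ such that every vector in the nonempty open set $\{w:e^2(w)<\delta\}$ is successful.*
3. *If $m\ge\max(2n,4)$, and (G) and (5) hold, there is $\epsilon_0>0$ such that $w^{\epsilon,\alpha}$ is successful for all $0<\epsilon\le\epsilon_0$ and $\alpha\ge\epsilon^{-5}$. So is every vector in some neighborhood of $w^{\epsilon,\alpha}$.*

In part 3 the scales $\epsilon$ and $\alpha$ are fixed once, and the error then tends to zero along a single run of the algorithm.

**Proof.** Part 1, and the nonemptiness in part 2, follow from Theorem 1. Let $e^2(w_0)<\delta$. In batch learning the limit of $e^2$ is less than $\delta$, so it is zero by Theorem 3. In on-line learning, (3) gives

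$$e^2(w_l)\le e^2(w_k)+N_E\qquad(k\le l). \tag{7}$$

Hence the limit is zero almost surely on the event $N_E<\delta-e^2(w_0)$. By Lemma 1, the probability of this event tends to 1 as $S\to0$. This proves part 2.

For part 3, apply Proposition 2 with $\delta_0=\delta/2$. Let $\varrho$ be the radius of $B$, and put $V(w)=|w-w^*|^2$. The set in (6) is compact, so $R^{-2}\nabla V\cdot\nabla E\ge c>0$ on it. Take any $w_0$ with $V(w_0)<\varrho^2$ and $E(w_0)<E_1$. These vectors form a neighborhood of $w^{\epsilon,\alpha}$.

In batch learning, $E$ stays below $E_1$. As long as $e^2\ge\delta/2$, the trajectory stays in $B$ and $dV/dt\le-c$. Since $V\ge0$, we have $e^2<\delta/2$ at some finite time, and Theorem 3 applies.

In on-line learning, consider the event

$$N_E<\min(E_1-E(w_0),\,\delta/2),\qquad N_V<\varrho^2-V(w_0).$$

Its probability tends to 1 as $S\to0$. On this event $E(w_k)\le E_1$ for all $k$. If $e^2(w_k)\ge\delta/2$ for all $k$, induction with (3) gives

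$$V(w_k)\le V(w_0)+N_V-ct_k<\varrho^2$$

for all $k$. This is impossible, since $t_k\to\infty$. So $e^2(w_k)<\delta/2$ for some $k$. By (7) the limit of $e^2$ is less than $\delta$, and by Theorem 3 it is almost surely zero on this event. *q.e.d.*

The next two subsections prove the propositions.

### 4.2. Proof of Proposition 1

We factor $I$ into a definable function and a volume that cannot be very small. We then find directions in which the definable factor changes faster than the volume can compensate.

Write $|A|$ for the Lebesgue measure of a set $A$, and put $\Omega=(0,1)^{n+1}$ and $W=\{w:I(w)>0\}$. The set $W$ is definable, because by (D3) $I(w)>0$ exactly when $\{\xi:f(\xi,w)>0\}$ has an interior point.

**Lemma 2.** *There are a definable function $\Lambda:W\to(0,\infty)$ and a definable family of sets $A_w\subset\Omega$ such that*

$$I(w)=\Lambda(w)\,|A_w|,\qquad |A_w|\ge c\,\big(\log(e/I(w))\big)^{-1/2}.$$

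**Proof.** For $0<\epsilon\le1$, put $\lambda=\log(1+1/\epsilon)$ and $s(t)=\epsilon(e^{\lambda t}-1)$. Then $s$ maps $(0,1)$ onto itself, and $s'=\lambda(s+\epsilon)$. For measurable $\varphi:(0,1)\to[0,1]$, define

$$(T\varphi)(t)=\tfrac12\,(s(t)+\epsilon)\,\big|\{\varphi>s(t)\}\big| .$$

The identity $\int\varphi=\int_0^1|\{\varphi>s\}|\,ds$ and Markov's inequality give

$$\int\varphi=2\lambda\int T\varphi,\qquad 0\le T\varphi\le\tfrac12\Big(\int\varphi+\epsilon\Big)\le1 .$$

Apply $T$ to $f$ in the variables $\xi_1,\dots,\xi_n$ in turn. By (D1), the result $\tilde f$ is definable in $(\xi,w,\epsilon)$. By induction, the function obtained after $j$ steps is at most $\int f\,d\xi_1\cdots d\xi_j+\epsilon$. Hence $H=\sup_\xi\tilde f$ satisfies

$$I=(2\lambda)^n\int\tilde f\,d\xi,\qquad(2\lambda)^{-n}I\le H\le I+\epsilon. \tag{8}$$

Fix $K\ge1$ such that $2\sqrt\epsilon\,(2\lambda)^n\le K$ for all $\epsilon\in(0,1]$, and consider the definable condition

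$$2\epsilon\le H(w,\epsilon)\le2K\sqrt\epsilon. \tag{9}$$

By (8), it holds for $\epsilon=(I(w)/K)^2$. So (D2) gives a definable function $\epsilon(w)$ on $W$ satisfying (9). For this choice, (8) and (9) imply

$$\epsilon\le I,\qquad H\le2I,\qquad I\le2K\sqrt\epsilon\,(2\lambda)^n\le C\epsilon^{1/4}.$$

The last inequality gives $\lambda\le C\log(e/I)$. Thus $f_1=\tilde f/H$ and $\Lambda_1=(2\lambda)^nH$ are definable, $0\le f_1\le1$, and the integral $I_1=\int f_1\,d\xi$ satisfies

$$I=\Lambda_1I_1,\qquad I_1\ge\tfrac12(2\lambda)^{-n}\ge c\,(\log(e/I))^{-n}.$$

Repeat the construction with $f_1$ in place of $f$. This gives definable $f_2$ and $\Lambda_2$, with $0\le f_2\le1$ and $I_1=\Lambda_2\int f_2\,d\xi$, such that

$$\int f_2\,d\xi\ge c\,(\log(e/I_1))^{-n}\ge c\,(\log(e/I))^{-1/2}.$$

Take $\Lambda=\Lambda_1\Lambda_2$ and $A_w=\{(\xi,s):0<s<f_2(\xi,w)\}$. *q.e.d.*

For $w\in W$ and $z\in\Omega$, let

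$$D_w(z)=\operatorname{dist}(z,A_w)-\operatorname{dist}(z,R^{n+1}\setminus A_w).$$

This signed distance is definable, uniformly bounded, and 1-Lipschitz in $z$. Write $\|\cdot\|$ for the supremum norm on $\Omega$. The next lemma is a tube estimate of a known type (cf. Yomdin and Comte, 2004).

**Lemma 3.** *For $w,w'\in W$, we have $\big||A_w|-|A_{w'}|\big|\le C\|D_w-D_{w'}\|$.*

**Proof.** Put $\eta=\|D_w-D_{w'}\|$. The symmetric difference of the two sets lies in $U=\{z\in\Omega:|D_w(z)|\le\eta\}$. The zero set of $D_w$ lies in the boundary of $A_w$, so it is null. At almost every other point, $|\nabla_zD_w|=1$. Therefore

$$|U|\le\sum_{j=1}^{n+1}\int_U|\partial_{z_j}D_w|\,dz .$$

By (D1), each line parallel to the $j$th axis splits into boundedly many pieces on which $D_w$ is monotone. Each piece contributes at most $2\eta$ to the integral along that line. Hence $|U|\le C\eta$. *q.e.d.*

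**Lemma 4.** *Let a definable family of maps from open intervals into $W$ be given. There is a constant $C$ such that, for every member $\gamma$ and every $\eta>0$, all $t$ outside a set of measure at most $C/\eta$ satisfy*

$$\|D_{\gamma(t+s)}-D_{\gamma(t)}\|\le\eta s\quad\text{for all sufficiently small }s>0 .$$

**Proof.** Put $d(z,t)=D_{\gamma(t)}(z)$. Let $Z$ be the set of points with no neighborhood on which $d$ is $C^1$. It is definable, and it is null by (D3). Let $J$ be the set of $t$ for which some $z$ satisfies $(z,t)\notin Z$ and $|\partial_td(z,t)|>\eta$.

By (D2), choose such a point $z(t)$ definably in $t$, $\eta$ and the parameters of the family. For all but finitely many $t\in J$, the chain rule gives

$$\eta<\Big|\frac{d}{dt}\,d(z(t),t)\Big|+|z'(t)| .$$

Both $d(z(t),t)$ and $z(t)$ are uniformly bounded. Integrating over $J$ and using (D1), we obtain $\eta|J|\le C$.

The set of $t$ for which $\{z:(z,t)\in Z\}$ has an interior point is definable and null, hence finite. Remove this set and the closure of $J$, which has the same measure as $J$. Let $J'$ be one of the remaining open intervals.

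For $t\in J'$, the function $d(z,\cdot)$ is continuous at $t$ for a dense set of $z$. By the Lipschitz bound in $z$, it is continuous at $t$ for every $z$. For almost every $z$, the set $\{t:(z,t)\in Z\}$ is null, hence finite. For such $z$, the continuous function $d(z,\cdot)$ has derivative bounded by $\eta$ on $J'$, except at finitely many points. It is therefore $\eta$-Lipschitz on $J'$. By continuity in $z$, this holds for all $z$. *q.e.d.*

We now prove Proposition 1. Selecting a curve of exceptional points, and placing it on a sphere when these points escape to infinity, follows the arguments for definable functions of Kurdyka (1998) and D'Acunto (2000). Since $\nabla I$ may not be definable, we first need a definable substitute for it.

*Step 1: a definable lower bound for the relative gradient.* Put $L(w)=\log(1/\Lambda(w))$. Lemma 2 gives $I\le\Lambda\le C\sqrt I$, and so

$$\tfrac12\log(1/I)-C\le L\le\log(1/I). \tag{10}$$

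In particular, $|A_w|\ge cL(w)^{-1/2}$ when $L(w)\ge1$.

For $0<b\le1$, call a point $w\in W$ with $L(w)\ge1$ *$b$-regular* if, for every sufficiently small $s>0$, there is $w'\in W$ with

$$L(w')=L(w)+s,\qquad b\,|w'-w|\le R(w)s,\qquad\|D_{w'}-D_w\|\le L(w)^{-3/4}s. \tag{11}$$

Let $\beta(w)$ be the supremum of such $b$, or zero if there is none. The function $\beta$ is definable.

If (11) holds and $L(w)$ exceeds a suitable constant, Lemma 3 gives

$$I(w')=e^{-s}I(w)\frac{|A_{w'}|}{|A_w|}\le e^{-s}I(w)\big(1+CL(w)^{-1/4}s\big)\le e^{-s/2}I(w).$$

Letting $s\to0$ and using the differentiability of $I$, we obtain

$$R(w)|\nabla I(w)|\ge\tfrac12\,\beta(w)I(w)\quad\text{whenever }L(w)\text{ is large}. \tag{12}$$

Put $\beta_0(t)=\inf\{\beta(w):L(w)=t\}$. Here and below, the infimum of $\beta$ over an empty set is 1. By (D1), on some half-line $(t_0,\infty)$ the function $\beta_0$ is either continuous and positive, or identically zero.

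In the first case the proposition follows from (12). Indeed, by (10), if $\delta$ is small and $\delta'\le I\le\delta$, then $L$ is large and lies in a compact subset of $(t_0,\infty)$. So assume that $\beta_0(t)=0$ for all large $t$. We derive a contradiction.

*Step 2: curves on which $\beta$ is small.* By o-minimality, one of the following alternatives holds for all large $t$.

(a) The infimum of $\beta$ is zero on some bounded part of $\{L=t\}$. Choose definably a radius $\rho_0(t)$ for such a part. For $\rho\ge1$, choose definably $\gamma_\rho(t)$ with

$$L(\gamma_\rho(t))=t,\qquad|\gamma_\rho(t)|\le\rho_0(t),\qquad\beta(\gamma_\rho(t))<1/\rho .$$

(b) The infimum of $\beta$ is positive on every bounded part of $\{L=t\}$. Let $\beta_1(t,\rho)$ be its infimum over $\{L=t,\ |w|=\rho\}$. The lower limit of $\beta_1(t,\rho)$ as $\rho\to\infty$ is zero, so by (D1) the limit is zero. Choose definably $\rho_0(t)\ge1$ such that $\beta_1(t,\rho)<1$ for all $\rho\ge\rho_0(t)$. For these $\rho$, choose definably $\gamma_\rho(t)$ with

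$$L(\gamma_\rho(t))=t,\qquad|\gamma_\rho(t)|=\rho,\qquad\beta(\gamma_\rho(t))<\beta_1(t,\rho)+1/\rho .$$

In both cases $\rho_0$ is continuous for large $t$. So for each large $T$, the curve $\gamma_\rho$ is defined on $(T,2T)$ for all large $\rho$. Since $\beta(\gamma_\rho(t))\to0$ for each $t$, dominated convergence gives

$$\int_T^{2T}\beta(\gamma_\rho(t))\,dt\to0\qquad(\rho\to\infty). \tag{13}$$

Moreover, by (D1),

$$\int_T^{2T}\frac{|\gamma_\rho'(t)|}{R(\gamma_\rho(t))}\,dt\le C_T, \tag{14}$$

with $C_T$ independent of $\rho$. In case (a) this holds because the curves are uniformly bounded. In case (b) their lengths are at most $C\rho$, and $R(\gamma_\rho)\ge\rho$.

*Step 3: the contradiction.* Apply Lemma 4 to the family $\gamma_\rho|_{(T,2T)}$, with parameters $(\rho,T)$, and take $\eta=(2T)^{-3/4}$. The exceptional set has measure at most $C(2T)^{3/4}$, where $C$ depends on neither $\rho$ nor $T$. Fix $T$ so large that this is at most $T/3$.

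Put $b=\min(1,\,T/(3C_T))$. By (14), outside a further set of measure at most $T/3$, the curve is differentiable and $b|\gamma_\rho'(t)|<R(\gamma_\rho(t))$. At each remaining $t$, the choice $w'=\gamma_\rho(t+s)$ shows that $\gamma_\rho(t)$ is $b$-regular. The integral in (13) is therefore at least $bT/3$ for all large $\rho$, which is a contradiction. *q.e.d.*

### 4.3. Proof of Proposition 2

In this subsection $0<\epsilon\le1$, and $O(\epsilon^k)$ denotes a function bounded in absolute value by $C\epsilon^k(1+|x|)^4$. All constants are independent of $\epsilon$, $\alpha$ and $w$.

**Lemma 5.** *There are affine functions $l_1,\dots,l_M$, with coefficients bounded by $C\epsilon^{-2}$, such that*

$$g(x)-\tau_0=\sum_{j=1}^M l_j(x)\,\sigma'(\epsilon v_j\cdot x+\vartheta_j)+O(\epsilon).$$

**Proof.** It suffices to obtain such a representation for polynomials spanning all those of degree at most two. Put

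$$s_j=\frac{\sigma'(\epsilon v_j\cdot x+\vartheta_j)}{\sigma'(\vartheta_j)},\qquad b_j=\frac{\sigma''(\vartheta_j)}{\sigma'(\vartheta_j)}=-\tanh\frac{\vartheta_j}2,\qquad X_j=b_j\,v_j\cdot x .$$

For any fixed affine function $l$, Taylor's formula gives

$$l\,s_1=l+O(\epsilon),\qquad \epsilon^{-1}l\,(s_j-s_1)=l\,(X_j-X_1)+O(\epsilon).$$

If $n=1$, then $X_2\ne X_1$ by (G), and we are done.

Let $n\ge2$. By (G), $X_1,\dots,X_n$ are linear coordinates. Since $\sigma'''(\vartheta_j)/\sigma'(\vartheta_j)=(3b_j^2-1)/2$, we have for $j\le n$

$$s_j=1+\epsilon X_j+\epsilon^2\kappa_jX_j^2+O(\epsilon^3),\qquad\kappa_j=\frac34-\frac1{4b_j^2}.$$

Therefore

$$\epsilon^{-2}\big[s_2-(1+\epsilon(X_2-X_1))s_1\big]=\kappa_2X_2^2-\kappa_1X_1^2-X_1(X_2-X_1)+O(\epsilon).$$

Modulo the forms $X_i(X_j-X_1)$ already obtained, every quadratic form is a multiple of $X_1^2$, and the form on the right is $(\kappa_2-\kappa_1)X_1^2$. By (G), $\kappa_1\ne\kappa_2$. *q.e.d.*

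Write $w^0=w^{\epsilon,\alpha}$. Obtain $w^*$ from $w^0$ by adding $l_j/\alpha$ to the affine input of unit $j$, for each $j\le M$. For a suitable constant $K$ we have $|w^*-w^0|<\varrho$, where $\varrho=K/(\alpha\epsilon^2)$. Let $B$ be the closed ball of radius $\varrho$ about $w^*$.

On $B$ we have $R(w)\le C\alpha$, and $\alpha\varrho^2\le K^2\epsilon$. So by (1), the first-order Taylor expansion of $h$ between any two points of $B$ has remainder $O(\epsilon)$. Expanding at $w^0$ and using Lemma 5 gives $h(x,w^*)=g(x)+O(\epsilon)$.

For $w\in B$, put $q(x)=h(x,w)-g(x)$. Expanding at $w$ gives $\nabla h(x,w)\cdot(w-w^*)=q+\zeta$ with $\zeta=O(\epsilon)$. Hence

$$\nabla E(w)\cdot(w-w^*)=2\int\Psi\,p\,dx,\qquad\Psi=[\sigma(g+q)-\sigma(g)]\,\sigma'(g+q)\,(q+\zeta).$$

The first factor of $\Psi$ has the sign of $q$ and absolute value at most $|q|$. It follows that

$$\Psi\ge-\zeta^2\,\mathbf 1_{\{|q|<|\zeta|\}}. \tag{15}$$

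We also need the form of $q$. Expand $h(x,w)$ at $w^0$. The increments of $\tau$ and the $c_i$ contribute $O(\epsilon)$. The other increments contribute the functions $\sigma'(\epsilon v_j\cdot x+\vartheta_j)$, multiplied by affine functions with coefficients at most $C\alpha\varrho\le C\epsilon^{-2}$. Replacing each $\sigma'$ by its second-order Taylor polynomial at $\vartheta_j$, we obtain

$$q=P+O(\epsilon),\qquad\deg P\le3,\qquad|P|_*\le C\epsilon^{-2}, \tag{16}$$

where $|P|_*$ is the Euclidean norm of the coefficients of the polynomial $P$.

Suppose that the proposition is false. Then there are sequences $\epsilon\to0$, $\alpha\ge\epsilon^{-5}$ and $w\in B$ along which

$$e^2(w)\ge\delta_0,\qquad E(w)\le E_1,\qquad\int\Psi\,p\,dx\le0 .$$

After passing to a subsequence, one of two cases occurs.

*Case 1: $P$ converges to a polynomial $P_\infty$.* Then $q\to P_\infty$ pointwise, and $e^2(w)\ge\delta_0$ implies $P_\infty\ne0$. By (16) and dominated convergence,

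$$\int\Psi\,p\,dx\to\int[\sigma(g+P_\infty)-\sigma(g)]\,\sigma'(g+P_\infty)\,P_\infty\,p\,dx>0 .$$

This is a contradiction.

*Case 2: $|P|_*\to\infty$ and $P/|P|_*\to P_\infty\ne0$.* Then, almost everywhere, $|q|\to\infty$ and $F(x,w)\to\mathbf 1_{\{P_\infty>0\}}$. If $P_\infty$ did not take both signs, $E(w)$ would tend to $p_1$ or $p_2$. This is excluded by $E(w)\le E_1<p_{\min}$.

Hence there are a vector $v\ne0$ and a small closed $(n-1)$-dimensional disc $\Delta$ perpendicular to $v$ such that $P_\infty<0$ on $\Delta$ and $P_\infty>0$ on $\Delta+v$. (For $n=1$, the disc is a point.) Far enough along the sequence, $P$ passes from below 1 to above 2 on every segment from $x\in\Delta$ to $x+v$. By (16), its derivative on these segments is at most $C\epsilon^{-2}$ in absolute value. So the part of this cylinder where $1\le P\le2$ has measure at least $c\epsilon^2$.

On the cylinder, $g$ is bounded, $p$ is bounded below, and $q-P$ and $\zeta$ tend to zero uniformly. Thus $\Psi p\ge c$ on that part. Together with (15), this gives

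$$\int\Psi\,p\,dx\ge c\epsilon^2-C\epsilon^2\int\mathbf 1_{\{|q|<|\zeta|\}}(1+|x|)^8p\,dx .$$

The last integral tends to zero by dominated convergence, since $|q|\to\infty$ and $\zeta\to0$ almost everywhere. The right side is therefore eventually positive, which is again a contradiction. *q.e.d.*

## 5. Summary

For two Gaussian categories and a three-layer logistic network trained on the mean-squared error, we have established the following.

1. With $2n$ or more hidden units (four or more if $n=1$), B-P converges to the a posteriori probability from suitably scaled paired initial weights. No assumption is made on the course of learning. This holds for batch learning, and with probability as close to one as desired for on-line learning.
2. The least number of hidden units for which convergence is possible is $\operatorname{rank}(\Sigma_1-\Sigma_2)+1$. With this number or more, every initial weight vector whose error is below a positive threshold is successful.

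Proposition 1 uses nothing about the architecture beyond definability, boundedness and differentiability. It therefore also gives Theorem 2 for deeper logistic networks and for several Gaussian categories.

The constants $\delta$ and $\epsilon_0$ depend on the problem, and the proof gives neither their values nor a rate of convergence. For $r+1\le m<\max(2n,4)$, we have proved success only from initial weights of small error. It remains to find out whether a simple random initialization succeeds in that range as well.
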